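\documentclass[a4paper,10pt]{article}
\usepackage[margin=32mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\pred}{pred}
\DeclareMathOperator{\Encode}{Encode}
\DeclareMathOperator{\Decode}{Decode}
\DeclareMathOperator{\Refine}{Refine}

\title{Solving Quadratic Programs Exactly in Polynomial Time\\ and Linear Space using Scaled Iterative Refinement}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\paragraph{Abstract}
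Polynomial-time methods that solve a convex quadratic program (QP) exactly store long numbers, and so need much more memory than a floating-point vector occupies. We show that this is unnecessary. There are three results.

First, a deterministic polynomial-time refinement algorithm solves every rational convex QP in $d$ variables exactly, or certifies that it is infeasible or unbounded, with $O(d)$ machine words of working memory. The number of words does not depend on the number of constraints, the length of the coefficients, or any condition number. To our knowledge this is new already for linear programming.
Second, structure reduces the memory further. If the Hessian is diagonal plus rank $k$ and there are $m$ constraints besides the bounds, then $O(k+m)$ words suffice for any number of variables. Both statements follow from one theorem on monotone linear complementarity problems.
Third, a polynomial improvement of the memory bound in that theorem would give a polynomial saving of space for arbitrary computations at polynomial cost in time.

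\section{Introduction}

Exact solutions of quadratic programs (QPs) are needed whenever the result of an optimization enters a proof. Weber, Sager, and Gleixner~\cite{WSG} approach them by iterative refinement, following work on linear programs (LPs)~\cite{GSW}. A floating-point solver computes corrections, and these are added to a rational iterate. For LPs, polynomially many corrections lead to an exact solution if the solver meets its tolerances~\cite{GS}. That requirement is discussed in~\cite{ENG}, and the size of the corrections in~\cite{GN}.

Refinement removes the long numbers from the solver, but they remain in the iterate. The same is true of ellipsoid and interior point methods~\cite{KTK,KMY}. For $d$ variables and $\ell$-bit integer data, the worst-case analyses provide for at least about $d\ell$ bits per coordinate, hence $d^2\ell$ bits per iterate. An active set is a much shorter description of a point, but the classical pivoting rules take exponential time. We ask whether a QP can be solved exactly, in polynomial time, within the memory of a constant number of floating-point vectors.

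We use the standard model of space complexity. The input has $N$ bits and is read-only, and the output is write-only. All other storage counts as working memory. A \emph{word} has $\lceil\log_2N\rceil$ bits, the length of a pointer into the input.

The closest earlier work known to us is that of Liu, Nguyen, and Yang~\cite{LNY}. They solve linear systems with polynomially bounded entries in a linear number of words, without a condition number assumption. They also obtain near-linear space for LP, but as far as we know for approximate solutions, with memory that grows with the number of digits requested. The streaming interior point method of~\cite{LSZZZ} uses space quadratic in $d$, and Chan and Chen~\cite{CC} treat read-only LP in fixed dimension. If a convex problem is accessible only through a subgradient or separation oracle, then small memory provably costs queries~\cite{MSSV}. In a range of accuracies it even forces a polynomial dependence on the inverse tolerance~\cite{Bla}.

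In this paper we answer the question affirmatively. Write the Hessian as $Q=Q_0+Q_1$, with $Q_0$ diagonal and nonnegative, and let $A$ be the constraint matrix without the variable bounds. Theorem~\ref{th:qp} solves the QP exactly in polynomial time with
\[
 O(1+\rank Q_1+\rank A)\quad\text{words of working memory.}
\]
This is always $O(d)$. The memory may be too small to hold the solution, or even one of its coordinates.

The algorithm takes up a suggestion from the conclusion of~\cite{WSG} and uses one scaling factor per variable. It never stores an iterate. Instead, it keeps a short record from which good scaling factors can be recomputed. The main new step is the construction of this record, whose length is governed by a rank and not by the number of scaling factors. It describes the coupling between the variables by a few rounded numbers, in coordinates that are chosen anew in each round.

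Several tools are borrowed. Our refinement step is an interior point step that depends only on a scaling, in the form used by Permenter~\cite{Per}. Scalings also carry the progress in Chubanov's algorithm~\cite{Chu}. Coordinates are selected by the exchange method of Knuth~\cite{Knu} and of Awerbuch and Kleinberg~\cite{AK}. Long numbers are handled by modular arithmetic, as in~\cite{LNY}, and by the logarithmic-space algorithms of~\cite{CDL,HAB}.

Section~\ref{sec:scaling} introduces the problem class, the refinement step, and an example. Section~\ref{sec:algorithm} states the algorithm and proves its correctness. Section~\ref{sec:implementation} bounds its time and memory. Section~\ref{sec:results} draws the consequences for QPs and examines whether the memory bound can be improved. Section~\ref{sec:conclusion} discusses limitations and open questions.

Throughout, $\|\cdot\|$ is the Euclidean norm and $\one$ is the all-ones vector. Products $xw$, quotients $x/\sigma$, and inequalities between vectors are componentwise. Logarithms have base two.

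\section{Refinement and Scaling of Complementarity Problems}\label{sec:scaling}

Our goal is to solve problems of the following form.

\begin{definition}[Quadratic program]
Let $Q\in\mathbb Q^{d\times d}$ be symmetric and positive semidefinite, and let $A\in\mathbb Q^{m\times d}$, $b\in\mathbb Q^m$, and $c\in\mathbb Q^d$. Let $l,u$ be vectors of rational or infinite bounds. The QP is
\begin{equation}\label{P}\tag{$P$}
 \min_z\ \tfrac12z^TQz+c^Tz\quad\text{s.t.}\quad Az\ge b,\quad l\le z\le u .
\end{equation}
\end{definition}

An equation is written as two inequalities, which does not change $\rank A$. We assume neither feasibility nor boundedness. The optimality conditions of \eqref{P} belong to the following class. A square matrix $M$ is \emph{monotone} if $x^TMx\ge0$ for all $x$; it need not be symmetric.

\begin{definition}[Structured complementarity problem]
Let $D,R\in\mathbb Q^{n\times n}$ be such that $D$ and $M=D+R$ are monotone, and let $q\in\mathbb Q^n$. The linear complementarity problem (LCP) asks for $x$ with
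\begin{equation}\label{LCP}\tag{$C$}
 x\ge0,\qquad Mx+q\ge0,\qquad x^T(Mx+q)=0 .
\end{equation}
It has \emph{type} $(r,s)$ if $\rank R=r$ and $D$ is block diagonal with respect to a given partition of $\{1,\dots,n\}$ into blocks of size at most $s$. A \emph{Farkas vector} is a vector $y\ge0$ with $M^Ty\le0$ and $q^Ty<0$.
\end{definition}

A Farkas vector proves that the two inequalities in \eqref{LCP} have no common solution. To cover such instances too, we work with the regularized matrices $M_\tau=M+\tau\Id$ and $D_\tau=D+\tau\Id$.

\begin{definition}[Central points and scalings]\label{def:central}
Fix $(M,q)$ and $\tau,\mu>0$, and associate with each $x$ its slack $w=M_\tau x+q$. For $\beta<1$, a point $x>0$ is \emph{$\beta$-central} if
\[
 \|xw/\mu-\one\|\le\beta .
\]
A scaling vector $\sigma>0$ is \emph{$\delta$-accurate} if some $x$, called a witness, satisfies
\[
 \|x/\sigma-\one\|+\|\sigma w/\mu-\one\|\le\delta .
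\]
The refined point $\Refine(\sigma;\tau,\mu)$ is the solution $x$ of
\begin{equation}\label{eq:newton}
 \bigl(M_\tau+\mu\Diag(\sigma)^{-2}\bigr)x=2\mu\one/\sigma-q .
\end{equation}
\end{definition}

The matrix in \eqref{eq:newton} is nonsingular, being monotone plus positive diagonal. The slack of a central point is positive. The next lemma shows that an accurate scaling produces a central point without any knowledge of the witness.

\begin{lemma}[Refinement step]\label{le:refine}
If $\sigma$ is $\delta$-accurate with $\delta<1$, then $x=\Refine(\sigma;\tau,\mu)$ is $\delta^2$-central, and its slack satisfies $xw\le\mu\one$.
\end{lemma}

\begin{proof}
Put $h=x/\sigma-\one$. Equation \eqref{eq:newton} says $\sigma w/\mu=\one-h$, so $xw/\mu=\one-h^2$. It suffices to show $\|h\|\le\delta$.

Let $x'$ be a witness with slack $w'$. Put $f=x'/\sigma-\one$ and $g=\sigma w'/\mu-\one$. By monotonicity,
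\[
 (h-f)^T(-h-g)=(x-x')^T(w-w')/\mu\ge0 .
\]
Thus the difference of $h-f$ and $-h-g$ is no longer than their sum, that is, $\|2h-f+g\|\le\|f+g\|$. This gives $\|h\|\le\|f\|+\|g\|\le\delta$.
\end{proof}

Centrality also determines a point up to a small relative error. This will allow us to discard a point and recompute a substitute.

\begin{lemma}[Central points are close]\label{le:close}
If $x$ and $\hat x$ are $\beta$-central for the same data and parameters, with $\beta\le1/9$, then $\|x/\hat x-\one\|\le3\beta$.
\end{lemma}

\begin{proof}
Let $w,\hat w$ be the slacks. Put $\omega=xw/\mu$, $\hat\omega=\hat x\hat w/\mu$, $\lambda=x/\hat x$, and $\theta_i=1-\min\{\lambda_i,1/\lambda_i\}$. Then
\[
 \frac{(x_i-\hat x_i)(w_i-\hat w_i)}{\mu}
 =(\lambda_i-1)\Bigl(\frac{\omega_i}{\lambda_i}-\hat\omega_i\Bigr)
 =\begin{cases}
 \theta_i(\omega_i-\hat\omega_i)-\theta_i\hat\omega_i(\lambda_i-1),&\lambda_i\ge1,\\
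 \theta_i(\hat\omega_i-\omega_i)-\theta_i\omega_i(1/\lambda_i-1),&\lambda_i<1 .
 \end{cases}
\]
In both cases this is at most $\theta_i|\omega_i-\hat\omega_i|-(1-\beta)\theta_i^2$. The sum over $i$ is nonnegative by monotonicity, so the Cauchy--Schwarz inequality gives $\|\theta\|\le2\beta/(1-\beta)$. Since $|\lambda_i-1|\le\theta_i/(1-\theta_i)$, we obtain $\|\lambda-\one\|\le2\beta/(1-3\beta)\le3\beta$.
\end{proof}

The blocks of a structured LCP interact only through the \emph{coupling vector} $t=q+Rx$, because $w=D_\tau x+t$. Given $t$, Lemma~\ref{le:close} lets us approximate a central point block by block. As $t$ lies in an affine space of dimension $r$, it has $r$ coordinates. The difficulty is to round them.

\begin{example}[Rounding in the right coordinates]\label{ex}
\normalfont
Let $D=0$ and neglect the regularization, so that $w=t$. For a large integer $K$, consider the plane
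\[
 t_1=3\xi_1+3\xi_2-1,\qquad t_2=2^{1-K}-t_1,\qquad t_3=\xi_1,\qquad t_4=\xi_2 ,
\]
and on it the point with $t_1=t_2=2^{-K}$ and $t_3=1/6$. If $\xi_1$ and $\xi_2$ are rounded to $p$ significant bits, then $t_1$ becomes a nonzero multiple of $2^{-p-2}$. For $K>p+3$, one of $t_1,t_2$ is then negative. If we round $t_1$ and $t_3$ instead, and solve for $\xi$ exactly, all four entries change by a relative amount $O(2^{-p})$, uniformly in $K$.
\end{example}

\section{Iterative Refinement with Short Records}\label{sec:algorithm}

Let $\mathbb F_p=\{a2^e: a,e\in\mathbb Z,\ 2^{p-1}\le a<2^p\}$ be the positive floating-point numbers of precision $p$, and put $\epsilon=2^{1-p}$. Rounding to the nearest element of $\mathbb F_p$ has relative error at most $\epsilon/2$. For $\alpha\in\mathbb F_p$, let $\pred(\alpha)$ be the next smaller element. It satisfies $\alpha/\pred(\alpha)\le1+\epsilon$.

\begin{algorithm}[ht]
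\caption{Refinement with short records}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} monotone $M$, vector $q$, precision $p$, targets $\rho,\nu\in\mathbb F_p$
\State $\mu_0\gets$ least power of two that is at least $\max\{\rho,\ \nu,\ \|q\|^2/\rho,\ \|M\one+q\|_1/\epsilon\}$
\State $\tau\gets\mu_0$, \ $\mu\gets\mu_0$, \ $\mathit{rec}\gets\Encode(\one;\tau,\mu)$
\While{$(\tau,\mu)\ne(\rho,\nu)$}
\State $\sigma\gets\Decode(\mathit{rec};\tau,\mu)$
\State $x\gets\Refine(\sigma;\tau,\mu)$
\State \textbf{if} $\tau>\rho$ \textbf{then} $\tau\gets\pred(\tau)$ \textbf{else} $\mu\gets\pred(\mu)$
\State $\mathit{rec}\gets\Encode(x;\tau,\mu)$
\EndWhile
\State \textbf{Return:} $\Refine(\Decode(\mathit{rec};\tau,\mu);\tau,\mu)$
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg} starts with parameters so large that $\one$ is central (\textit{Lines 2--3}). Each round turns the current record into a scaling (\textit{Line 5}) and computes the refined point (\textit{Line 6}). It then lowers one parameter, first $\tau$ and later $\mu$ (\textit{Line 7}), and replaces the record (\textit{Line 8}). Only $\mathit{rec}$, $\tau$, and $\mu$ pass from one round to the next. Section~\ref{sec:implementation} shows that $\sigma$ and $x$ need not be stored within a round either.

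We first analyze the loop under a requirement on the records. We then verify this requirement for two kinds of records, the second of which uses the first.

\begin{assumption}[Record accuracy]\label{as}
The number $\delta\in(0,1/32]$ satisfies $3n\epsilon\le\delta^2$. For all $\tau,\mu\in\mathbb F_p$ and every $2\delta^2$-central $x$, the vector $\Decode(\Encode(x;\tau,\mu);\tau,\mu)$ is a $\delta$-accurate scaling.
\end{assumption}

\begin{lemma}[Termination and centrality]\label{le:path}
Under Assumption~\ref{as} the following statements hold.
\begin{enumerate}
\item Algorithm~\ref{alg} stops after at most $2^p(\log(\mu_0/\rho)+\log(\mu_0/\nu)+2)$ rounds.
\item Every point passed to $\Encode$ is $2\delta^2$-central for the current parameters. The returned point is $\delta^2$-central for $(\rho,\nu)$ and satisfies $x^Tw\le n\nu$.
\item All entries of the encoded points and their slacks lie in $[2^{-K},2^K]$. Here $K$ is polynomial in $p$ and in the length of $M,q,\rho,\nu$ written as fractions.
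\end{enumerate}
\end{lemma}

\begin{proof}
The first claim follows by counting elements of $\mathbb F_p$.

We prove the second by induction. Initially $xw/\mu-\one=(M\one+q)/\mu_0$, which has norm at most $\epsilon\le\delta^2$. Suppose the last encoded point was $2\delta^2$-central. By Assumption~\ref{as} and Lemma~\ref{le:refine}, the next refined point $x$ is $\delta^2$-central and satisfies $xw\le\mu\one$. This covers the returned point. It remains to see that \textit{Line 7} changes $xw/\mu$ by at most $3n\epsilon\le\delta^2$ in norm.

If $\mu$ is lowered, the change is at most $\sqrt n\,\epsilon$. If $\tau$ is lowered, then $\mu=\mu_0\ge\|q\|^2/\tau$, and
\[
 \tau\|x\|^2\le x^Tw-q^Tx\le n\mu+\tfrac\tau2\|x\|^2+\tfrac1{2\tau}\|q\|^2 .
\]
Hence $\tau\|x\|^2\le3n\mu$, and the change is at most $\epsilon\tau\|x\|^2/\mu\le3n\epsilon$.

For the third claim, centrality gives $\rho\|x\|^2\le2n\mu_0+\|q\|\,\|x\|$. This bounds $x$, and hence $w$, from above. The lower bounds follow from $x_iw_i\ge\nu/2$.
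\end{proof}

The \emph{entrywise record} of $x$ is the vector $\sigma$ obtained by rounding each entry to $\mathbb F_p$. Decoding returns $\sigma$.

\begin{lemma}[Entrywise records]\label{le:entry}
Entrywise records satisfy Assumption~\ref{as} for every $\delta\in(0,1/32]$ with $3n\epsilon\le\delta^2$.
\end{lemma}

\begin{proof}
Use $x$ as the witness. Then $\|x/\sigma-\one\|\le\sqrt n\,\epsilon$ and $\|\sigma w/\mu-\one\|\le2\delta^2+\sqrt n\,\epsilon$. The sum is at most $3\delta^2\le\delta$.
\end{proof}

For a QP, an entrywise record has a number for every variable and every constraint. To shorten it we follow Example~\ref{ex}. For a matrix $C$ of full row rank, call a set $B$ of columns a \emph{dominant basis} if $C_B$ is square and nonsingular and all entries of $C_B^{-1}C$ have absolute value at most $2$. By Cramer's rule, a basis of largest absolute determinant is dominant. We always use the dominant basis computed in Lemma~\ref{le:linalg} below.

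Fix a factorization $R=UV$ with $U\in\mathbb Q^{n\times r}$ of rank $r$, and set
\begin{equation}\label{eq:p}
 p=2\lceil\log n\rceil+13,\qquad\delta=1/32,\qquad\text{so that}\qquad\epsilon\le\delta^2/(4n^2).
\end{equation}

\begin{definition}[Basis record]\label{def:record}
Let $x$ be central with slack $w$, and put $t=q+Rx$. Encoding has three steps.
\begin{enumerate}
\item[E1.] For each block $I$, put $E_I=[\,-(D_\tau)_{II}\ \ \Id\,]$ and $v_I=(x_I,w_I)$, so that $E_Iv_I=t_I$. Let $B_I$ be a dominant basis of $E_I\Diag(v_I)$. Let $G_I$ be the inverse of the submatrix of $E_I$ with columns $B_I$, and let $\zeta_I$ consist of the entries of $v_I$ in $B_I$. Assemble the $G_I$ into a block diagonal $n\times n$ matrix $G$, and the $\zeta_I$ into a vector $\zeta>0$.
\item[E2.] Let $J$ be a dominant basis of the $r\times n$ matrix $(\Diag(\zeta)^{-1}GU)^T$.
\item[E3.] For each of the $r$ indices $i\in J$, store $i$, the set $B_I$ of the block $I$ containing $i$, and the integers
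\[
 e_i=\lfloor\log(\epsilon\zeta_i)\rfloor,\qquad a_i=\lfloor2^{-e_i}(Gt)_i\rfloor .
\]
\end{enumerate}
Decoding has two steps.
\begin{enumerate}
\item[D1.] Let $\hat t$ be the vector in $q+\operatorname{range}U$ with $(G\hat t)_i=a_i2^{e_i}$ for all $i\in J$.
\item[D2.] For each block $I$, run Algorithm~\ref{alg} with entrywise records on the data $(D_{II},\hat t_I)$, with precision $p$ and targets $(\tau,\mu)$. Return the concatenation $\hat x$ of the results.
\end{enumerate}
\end{definition}

The matrix in E2 has rank $r$ because $G$ is nonsingular. The rows $J$ of $GU$ are independent, so $\hat t$ exists and is unique. Step D1 uses only the rows $J$ of $G$, and these are determined by $D$, $\tau$, and the record. If $r=0$, the record is empty and $\hat t=q$.

\begin{lemma}[Basis records]\label{le:basis}
With the choice \eqref{eq:p}, basis records satisfy Assumption~\ref{as}. Moreover, $|a_i|\le8s/\epsilon+1$ for all $i\in J$.
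\end{lemma}

\begin{proof}
By E1, the entries of $\Diag(\zeta_I)^{-1}G_IE_I\Diag(v_I)$ have absolute value at most $2$. Multiplying this matrix by $\one$ gives $|(Gt)_i|\le4s\zeta_i$. Together with $2^{e_i}>\epsilon\zeta_i/2$, this bounds $a_i$.

Now let $x$ be $2\delta^2$-central. For $i\in J$ we have $|(G(\hat t-t))_i|\le2^{e_i}\le\epsilon\zeta_i$. The difference $\hat t-t$ lies in the range of $U$. By E2, each row of $\Diag(\zeta)^{-1}GU$ is a combination of the rows $J$ with coefficients of absolute value at most $2$. Therefore
\begin{equation}\label{eq:eta}
 |(G(\hat t-t))_i|\le\eta\,\zeta_i\quad\text{for all }i,\qquad\text{where }\eta=2r\epsilon\le\frac{\delta^2}{2\sqrt n}.
\end{equation}

For each block, add $G_I(\hat t-t)_I$ to the entries $B_I$ of $v_I$, and call the result $(\tilde x_I,\tilde w_I)$. Then $E_I$ maps this vector to $\hat t_I$, that is, $\tilde w=D_\tau\tilde x+\hat t$. By \eqref{eq:eta}, every entry of $\tilde x/x$ and of $\tilde w/w$ lies in $[1-\eta,1+\eta]$. Hence
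\[
 \|\tilde x\tilde w/\mu-\one\|\le2\delta^2+(1+2\delta^2)(2+\eta)\eta\sqrt n\le4\delta^2 .
\]
So $\tilde x$ is $4\delta^2$-central for the decoupled data $(D,\hat t\,)$ and the parameters $(\tau,\mu)$.

Each $D_{II}$ is monotone, and $3|I|\epsilon\le\delta^2/n$. Thus Lemmas~\ref{le:path} and~\ref{le:entry} apply to the runs in D2, with $\delta/\sqrt n$ in place of $\delta$. Each run returns a $(\delta^2/n)$-central point of its block. It follows that $\hat x$ is $\delta^2$-central for $(D,\hat t\,)$ and $(\tau,\mu)$.

Lemma~\ref{le:close}, applied in both orders, bounds $\|\tilde x/\hat x-\one\|$ and $\|\hat x/\tilde x-\one\|$ by $12\delta^2$. Consequently $\|x/\hat x-\one\|$ and $\|\hat x/x-\one\|$ are at most
\[
 12\delta^2+(1+12\delta^2)\frac{\eta\sqrt n}{1-\eta}\le13\delta^2 .
\]
Writing $\hat xw/\mu=(xw/\mu)(\hat x/x)$, we obtain
\[
 \|x/\hat x-\one\|+\|\hat xw/\mu-\one\|\le13\delta^2+2\delta^2+13\delta^2(1+2\delta^2)\le29\delta^2\le\delta .
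\]
Hence $\hat x$ is a $\delta$-accurate scaling for the original data $(M,q)$, with witness $x$.
\end{proof}

It remains to pass from a central point to an exact answer. We avoid continued fractions, since the usual way of computing them stores long numbers. Assume that $M$ and $q$ are integral, with entries of absolute value at most $\Lambda$. Let $\Theta$ be the least power of two that is at least $(n(\Lambda+1))^n$, and choose the targets
\begin{equation}\label{eq:targets}
 \rho=1/(4\Theta),\qquad\nu=\rho^{2n+4}.
\end{equation}

\begin{lemma}[Exact solution or certificate]\label{le:exact}
Let $x\ge0$ and $w=M_\rho x+q\ge0$ satisfy $x^Tw\le n\nu$. Put $F=\{i:x_i>\rho^{n+1}\}$, and define the integer polynomials
\[
 \pi(\tau)=\det\bigl((M_\tau)_{FF}\bigr),\qquad
 X_F(\tau)=-\pi(\tau)\bigl((M_\tau)_{FF}\bigr)^{-1}q_F,\qquad
 X_i(\tau)=0\quad(i\notin F),
\]
where an empty determinant is $1$. Let $k\le n$ be the least nonnegative integer for which some entry of $\rho^{-k}(\pi(\rho),X(\rho))$ exceeds $1/2$ in absolute value. Round this vector to the nearest integer vector $(\bar\pi,y)$.

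Then $\bar\pi\ge0$. If $\bar\pi>0$, then $y/\bar\pi$ solves \eqref{LCP}. If $\bar\pi=0$, then $y$ is a Farkas vector.
\end{lemma}

\begin{proof}
Every minor of $[\,M_\tau\ \ q\,]$ is an integer polynomial in $\tau$ of degree at most $n$, and the absolute values of its coefficients sum to at most $\Theta$. If such a polynomial $f=\sum_jf_j\tau^j$ has no terms of degree below $j$, then
\begin{equation}\label{eq:lowest}
 |\tau^{-j}f(\tau)-f_j|\le1/4\qquad\text{for }0<\tau\le\rho .
\end{equation}
In particular, a nonzero minor has constant sign on $(0,\rho]$, and $\frac34\rho^n\le|f(\rho)|\le\Theta$.

The LCP with the positive definite matrix $M_\rho$ and the vector $q$ has a unique solution $x^\circ$ \cite[Section~3.1]{CPS}. Let $w^\circ$ be its slack. By Cramer's rule on the support, each nonzero entry of $x^\circ$ is at least $\frac34\rho^n/\Theta=3\rho^{n+1}$. Also,
\[
 \rho\|x-x^\circ\|^2\le(x-x^\circ)^T(w-w^\circ)\le x^Tw\le n\nu .
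\]
Since $n\rho\le1$, this gives $\|x-x^\circ\|\le\rho^{n+1}$. Thus $F$ is the support of $x^\circ$, and $x^\circ=X(\rho)/\pi(\rho)$.

The polynomial $\pi$ is monic and has no positive root, so it is positive for $\tau>0$. Put $W=M_\tau X+\pi q$. Then $W_F=0$, and so $X^TW=0$. Each nonzero entry of $X$ is, up to sign, a minor of $[\,M_\tau\ \ q\,]$. So is $W_i$ for $i\notin F$, by the Schur complement formula for the rows $F\cup\{i\}$ and the columns $F$ and $q$. Both $X$ and $W$ are nonnegative at $\rho$, and hence on $(0,\rho]$.

By \eqref{eq:lowest}, $k$ is the lowest degree that occurs in $(\pi,X)$, and $(\bar\pi,y)\ne0$ is the coefficient of $\tau^k$. Dividing $\pi$, $X$, and $W$ by $\tau^k$ and letting $\tau\to0$ gives
\[
 \bar\pi\ge0,\qquad y\ge0,\qquad My+\bar\pi q\ge0,\qquad y^T(My+\bar\pi q)=0 .
\]
This settles the case $\bar\pi>0$.

Let $\bar\pi=0$. Then $y^TMy=0$. As $M+M^T$ is positive semidefinite, it follows that $M^Ty=-My\le0$. For $x(\tau)=X(\tau)/\pi(\tau)$, the numerator has order $k$ at zero and the denominator has larger order. So $\tau\|x(\tau)\|$ stays bounded away from zero as $\tau\to0$, and $x(\tau)/\|x(\tau)\|\to y/\|y\|$. Finally, $X^TW=0$ and monotonicity give $q^Tx(\tau)/\|x(\tau)\|\le-\tau\|x(\tau)\|$. In the limit, $q^Ty<0$.
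\end{proof}

\section{Implementation}\label{sec:implementation}

Fix an LCP of type $(r,s)$ and encoding length $N$, and put
\[
 S=(r+s)\log N+rs .
\]
We call a map on strings of length $N^{O(1)}$ \emph{lean} if it can be computed deterministically in time $N^{O(1)}$ with $O(S)$ bits of working memory. All implied constants and exponents are independent of $r$ and $s$. We use three standard facts.

\begin{enumerate}
\item[(a)] The composition of a constant number of lean maps is lean. An intermediate string is not stored. Whenever one of its bits is needed, the map that produces it is run again and all other output is discarded. The memory bounds add and the time bounds multiply.
\item[(b)] A loop of $N^{O(1)}$ rounds is lean if its body is lean and only $O(S)$ bits pass from one round to the next.
\item[(c)] Sums and products of lists of binary integers, comparison, and division with remainder can be computed in logarithmic space, and hence in polynomial time~\cite{CDL,HAB}.
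\end{enumerate}

We represent rationals as fractions without cancellation. By (a) and (c), clearing denominators, rounding, and multiplying rational matrices of polynomial size are lean.

\begin{lemma}[Linear algebra in small space]\label{le:linalg}
The following tasks are lean.
\begin{enumerate}
\item Computing the determinant and, if it exists, the inverse of a rational matrix of order $k=O(r+s)$.
\item Finding a dominant basis of a rational matrix of full row rank $k=O(r+s)$, and finding a rank factorization $R=UV$.
\item Computing the determinant and the inverse of a principal submatrix of $M+\Delta$, where $\Delta$ is a positive rational diagonal matrix.
\end{enumerate}
\end{lemma}

\begin{proof}
1. After clearing denominators we have an integer matrix $C$. Let $\ell>k$ be a prime with $\ell=N^{O(1)}$. We compute the traces of $C,C^2,\dots,C^k$ modulo $\ell$ by multiplying each unit vector repeatedly by $C$. This needs two vectors and $k$ accumulators, hence $O(k)$ words. Newton's identities divide only by $1,\dots,k$, and they give $\det C\bmod\ell$ in the same space. This is Le Verrier's method.

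Hadamard's inequality gives a bound $2^{N^{O(1)}}$ on $|\det C|$. We take polynomially many such primes, so that their product $\Pi$ exceeds twice this bound. Then
\[
 \det C\equiv\sum_\ell(\det C\bmod\ell)\,\bigl((\Pi/\ell)^{-1}\bmod\ell\bigr)\,\frac\Pi\ell\pmod\Pi .
\]
The modular inverses are found by search. By (a) and (c), evaluating the sum and taking the residue of least absolute value is lean. Cramer's rule gives the inverse.

2. To find a maximal independent set of columns, scan the columns and keep the index of each one that leaves the Gram determinant nonzero. This stores $O(r+s)$ indices and uses part~1. Applied to $R$ it yields $U$, and we put $V=(U^TU)^{-1}U^TR$.

For a dominant basis, clear denominators and start from such a set $B$. While $C_B^{-1}C$ has an entry of absolute value greater than $2$, perform the column exchange given by the first such entry. Each exchange more than doubles the positive integer $|\det C_B|\le2^{N^{O(1)}}$. Only $B$ passes between exchanges, so (b) applies.

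3. The submatrix has the form $H+U'V'$. Here $H$ is a principal submatrix of $D+\Delta$, and $U',V'$ are submatrices of $U,V$. Both $H$ and $H+U'V'$ are monotone plus positive diagonal, and thus nonsingular. With $Y=\Id+V'H^{-1}U'$ we have
\[
 \det(H+U'V')=\det H\,\det Y,\qquad(H+U'V')^{-1}=H^{-1}-H^{-1}U'Y^{-1}V'H^{-1}.
\]
The matrix $H$ is treated block by block, and $Y$ has order $r$. Part~1 and facts (a) and (c) complete the proof.
\end{proof}

The preceding lemmas combine to our main theorem.

\begin{theorem}[Exact solution in small space]\label{th:lcp}
There is a deterministic algorithm that, given an LCP of type $(r,s)$ and encoding length $N$, outputs an exact rational solution or a Farkas vector. It runs in time $N^{O(1)}$, with an exponent independent of $r$ and $s$, and uses
\[
 O\bigl((r+s)\log N+rs\bigr)
\]
bits of working memory.
\end{theorem}

\begin{proof}
Multiply $D$, $R$, and $q$ by the product of their denominators. This is lean, and it changes neither the solutions nor the Farkas vectors. Run Algorithm~\ref{alg} with basis records, precision \eqref{eq:p}, and targets \eqref{eq:targets}. Apply Lemma~\ref{le:exact} to the result. By Lemmas~\ref{le:path}, \ref{le:basis}, and~\ref{le:exact}, the output is correct. We show that the computation is lean.

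\emph{Records.} We have $2^p=O(n^2)$, and $\mu_0,\rho,\nu$ have polynomial length. So there are $N^{O(1)}$ rounds, and $\tau,\mu$ fit into $O(1)$ words as mantissa and exponent. Each $\zeta_i$ is an entry of an encoded point or of its slack. Part~3 of Lemma~\ref{le:path} therefore bounds all exponents $e_i$, in all rounds, by one polynomial in $N$. With Lemma~\ref{le:basis}, each triple $(i,a_i,e_i)$ takes $O(\log N)$ bits. Each set $B_I$ takes $2s$ bits. A record thus has $O(r\log N+rs)$ bits.

\emph{Decoding.} Step D1 inverts matrices of order at most $\max\{r,s\}$, so it is lean. Because the exponents are bounded, the length of $\hat t$ is at most a polynomial in $N$ that does not depend on the round. Now apply Lemma~\ref{le:path} to a run in D2. It has $N^{O(1)}$ rounds, and its entrywise record consists of at most $s$ floating-point numbers with exponents of size $N^{O(1)}$. Each of its rounds solves a linear system of order at most $s$ and rounds the result. By Lemma~\ref{le:linalg} and (b), the run is lean. The blocks are processed one after another in the same memory, so D2 is lean.

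\emph{Rounds.} The map $\Refine$ is lean by part~3 of Lemma~\ref{le:linalg}. Steps E1--E3 are lean by parts~1 and~2, where E1 treats one block at a time. A round is a composition of a constant number of these maps. By (a) it is lean, and by (b) so is the whole loop.

\emph{Output.} The set $F$ of Lemma~\ref{le:exact} is found by comparisons and is an intermediate string. Part~3 of Lemma~\ref{le:linalg} gives $\pi(\rho)$ and $X(\rho)$. Finding $k$ and rounding are lean by (c).
\end{proof}

\section{Complexity results}\label{sec:results}

We first specialize Theorem~\ref{th:lcp} to QPs and then examine its memory bound.

\begin{theorem}[Convex quadratic programming]\label{th:qp}
Let \eqref{P} be given with a decomposition $Q=Q_0+Q_1$, where $Q_0$ is diagonal and nonnegative, possibly zero. A deterministic polynomial-time algorithm with
\[
 O(1+\rank Q_1+\rank A)
\]
words of working memory outputs one of the following in exact rational form: an optimal solution with Lagrange multipliers, a certificate of infeasibility, or a feasible point and a ray along which the objective is unbounded below.
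\end{theorem}

\begin{proof}
Shift each variable that has a finite lower bound. Shift and reflect each variable that has only a finite upper bound. Split each free variable into a difference of two nonnegative ones. Write the remaining upper bounds as rows. In logarithmic space this gives an equivalent problem
\[
 \min\ \tfrac12z^TQ'z+c'^Tz\quad\text{s.t.}\quad A'z\ge b',\quad z\ge0 .
\]
Its Karush--Kuhn--Tucker conditions are \eqref{LCP} with the monotone matrix and the vector
\[
 M=\begin{pmatrix}Q'&-A'^T\\A'&0\end{pmatrix},\qquad q=\begin{pmatrix}c'\\-b'\end{pmatrix}.
\]
Let $D$ collect the contributions of $Q_0$ and of the upper bound rows. The first is positive semidefinite and the second is skew-symmetric, so $D$ is monotone. A block of $D$ is a single index, the two parts of a free variable, or a variable together with the multiplier of its upper bound. Thus $s\le2$, and $R=M-D$ has rank at most $\rank Q_1+2\rank A$. Theorem~\ref{th:lcp} gives the stated time and memory.

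A solution of the LCP is an optimal primal-dual pair. A Farkas vector $y=(\xi,\lambda)\ge0$ satisfies $\xi^TQ'\xi=y^TM^Ty\le0$. Therefore
\[
 Q'\xi=0,\qquad A'\xi\ge0,\qquad A'^T\lambda\le0,\qquad c'^T\xi<b'^T\lambda .
\]
We first run the algorithm with the zero objective. It returns a feasible point, or a vector $\lambda\ge0$ with $A'^T\lambda\le0$ and $b'^T\lambda>0$, which certifies infeasibility. In the feasible case we run it again with the true objective. If this yields a Farkas vector, then feasibility forces $b'^T\lambda\le0$. Hence $c'^T\xi<0$, and $\xi$ is the required ray. The results are mapped back to \eqref{P} in logarithmic space.
\end{proof}

Table~\ref{tab} lists special cases. All lines but the last follow from Theorem~\ref{th:qp}. For support vector machines we use the dual QP, which has a Gram matrix of rank at most $k$, one equation, and bounds. For the last line we use Theorem~\ref{th:lcp} and the reduction above. The rows and columns of $M$ that belong to first-stage variables go into $R$, and each scenario forms a block of $D$.

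\begin{table}[ht]
\centering
\caption{Working memory for exact solution in polynomial time ($d,k,m\ge1$).}\label{tab}
\smallskip
\begin{tabular}{p{0.64\textwidth}l}
\toprule
Problem & Words\\
\midrule
Convex QP with $d$ variables and any number of constraints & $O(d)$\\
LP or separable convex QP with $d$ variables, $m$ rows, and bounds & $O(\min\{d,m\})$\\
Generalized flow on $k$ nodes with separable convex quadratic cost & $O(k)$\\
Mean-variance portfolio with $k$ factors, $O(k)$ side constraints, and any number of assets & $O(k)$\\
Soft-margin support vector machine with $k$ features and any number of samples & $O(k)$\\
Two-stage convex QP with $k$ first-stage variables and any number of scenarios, each with at most $s$ variables and constraints & $O(k+s+ks/\log N)$\\
\bottomrule
\end{tabular}
\end{table}

For $r\ge1$, Theorem~\ref{th:lcp} uses $rs$ bits up to a logarithmic factor. One might expect $r+s$ to be the right order. The next result shows that these problems can encode arbitrary computations of about $rs$ steps. It combines the simulation of circuits by LPs~\cite{DLR} with geometrically decreasing weights, as in~\cite{FGHS}, and with the division of a computation into blocks~\cite{HPV,Wil}.

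\begin{proposition}[Simulation of computations]\label{pr}
Fix a multitape Turing machine with a polynomial time bound $T\ge2$ that is at least the input length. Let an input and integers $r,s\ge1$ with $rs\ge T\log T$ be given. In time polynomial and space polylogarithmic in $rs$, one can write down an LP whose optimality conditions have type $(O(r),O(s))$ and whose unique optimal solution shows whether the machine accepts.
\end{proposition}

\begin{proof}
The machine can be simulated in $O(T\log T)$ steps by a two-tape machine whose head positions depend only on the time and the input length, and are computable in time polylogarithmic in $T$; see~\cite{PF} and the formulation in~\cite{Wil}. Cut the run into $O(r)$ intervals of $s$ steps, and cut the tapes into segments of $s$ cells. An interval visits at most four segments. A circuit of $O(s)$ AND and NOT gates computes their new contents and the new state. Its inputs are initial constants or outputs of at most five earlier intervals.

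We express all of this by assignments $v_j=[\alpha_j(v_1,\dots,v_{j-1})]_+$, where $\alpha_j$ is affine and $[a]_+=\max\{a,0\}$. The gates are $[a+b-1]_+$ and $[1-a]_+$. Each interval packs its $O(s)$ output bits $b_i$ into one \emph{linking variable} $\sum_i2^ib_i$. An interval that needs these bits unpacks them with $O(s)$ assignments of its own. Indeed, the leading bit of an integer $0\le a<2^{i+1}$ is $[a-2^i+1]_+-[a-2^i]_+$. Let $v^*$ be the resulting values, and let $1\le C\le2^{O(s)}$ bound the absolute values of all coefficients.

With $\theta=1/(8C)$, consider the LP
\[
 \min\ \sum_j\theta^jv_j\quad\text{s.t.}\quad v_j\ge\alpha_j(v_1,\dots,v_{j-1}),\quad v_j\ge0\quad\text{for all }j.
\]
The point $v^*$ is feasible. For any feasible $v$, the difference $h=v-v^*$ satisfies $h_j\ge-C\sum_{i<j}|h_i|$, and hence $|h_j|\le h_j+2C\sum_{i<j}|h_i|$. Summing with weights $\theta^j$ gives
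\[
 \sum_j\theta^jh_j\ge\tfrac12\sum_j\theta^j|h_j| .
\]
So $v^*$ is the unique optimum, and it contains the final state. In the optimality conditions, put the rows and columns of the $O(r)$ linking variables into $R$. What remains splits into blocks of size $O(s)$.
\end{proof}

Suppose that, for some $\gamma>0$, the bound of Theorem~\ref{th:lcp} could be lowered to $(rs)^{1-\gamma}\log^{O(1)}N$ bits for $r\ge1$, still in polynomial time. By Proposition~\ref{pr}, every computation of polynomial length $T$ could then be carried out in polynomial time and $T^{1-\gamma}\log^{O(1)}T$ space. Taking $s=1$ gives the same conclusion if LPs in $d$ variables can be solved in polynomial time with $O(d^{1-\gamma})$ words. Williams~\cite{Wil} simulates time $T$ in space $O(\sqrt{T\log T})$, but with superpolynomial running time. We know of no such saving in polynomial time. This is a barrier to improvement and not an unconditional lower bound.

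\section{Conclusion}\label{sec:conclusion}

Convex QPs can be solved exactly in polynomial time with a constant number of words per variable, and with fewer words when the coupling between the variables has low rank. Degenerate, infeasible, and unbounded instances are included, and no assumption on the accuracy of an external solver is needed. The proof rests on two facts. A refinement step needs only approximate scaling factors, and these can be recovered from a few rounded coordinates in a dominant basis.

The result is theoretical. Recomputing intermediate strings makes the degree of the running time large, and we have neither optimized it nor run experiments. The output fractions are exact, but need not be in lowest terms.

Two questions remain. The first is how fast an exact method with linear memory can be. The techniques of~\cite{LNY} are a natural starting point. The second is whether the number of words can be made independent of the requested precision for second-order cone and semidefinite programs. Scalings for these cones have eigenvectors as well as eigenvalues, and our rounding argument does not cover them.

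\begin{thebibliography}{99}\small
\bibitem{AK} B.~Awerbuch and R.~Kleinberg. Online linear optimization and adaptive routing. \emph{J. Comput. System Sci.} 74, 2008.
\bibitem{Bla} M.~Blanchard. Gradient descent is Pareto-optimal in the oracle complexity and memory tradeoff for feasibility problems. \emph{FOCS}, 2024.
\bibitem{CC} T.~M. Chan and E.~Y. Chen. Multi-pass geometric algorithms. \emph{Discrete Comput. Geom.} 37, 2007.
\bibitem{CDL} A.~Chiu, G.~Davida, and B.~Litow. Division in logspace-uniform $\mathrm{NC}^1$. \emph{RAIRO Theor. Inform. Appl.} 35, 2001.
\bibitem{Chu} S.~Chubanov. A polynomial projection algorithm for linear feasibility problems. \emph{Math. Program.} 153, 2015.
\bibitem{CPS} R.~W. Cottle, J.-S. Pang, and R.~E. Stone. \emph{The Linear Complementarity Problem}. Academic Press, 1992.
\bibitem{DLR} D.~Dobkin, R.~J. Lipton, and S.~Reiss. Linear programming is log-space hard for P. \emph{Inform. Process. Lett.} 8, 1979.
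\bibitem{ENG} L.~Eifler, J.~Nicolas-Thouvenin, and A.~Gleixner. Combining precision boosting with LP iterative refinement for exact linear optimization. arXiv:2311.08037, 2023.
\bibitem{FGHS} J.~Fearnley, P.~W. Goldberg, A.~Hollender, and R.~Savani. The complexity of computing KKT solutions of quadratic programs. \emph{STOC}, 2024.
\bibitem{GS} A.~Gleixner and D.~E. Steffy. Linear programming using limited-precision oracles. \emph{Math. Program.} 183, 2020.
\bibitem{GSW} A.~Gleixner, D.~E. Steffy, and K.~Wolter. Iterative refinement for linear programming. \emph{INFORMS J. Comput.} 28, 2016.
\bibitem{GN} H.~Graven and G.~Nannicini. Solution size growth as an obstacle to iterative refinement for linear optimization. arXiv:2611.11419, 2026.
\bibitem{HAB} W.~Hesse, E.~Allender, and D.~A.~M. Barrington. Uniform constant-depth threshold circuits for division and iterated multiplication. \emph{J. Comput. System Sci.} 65, 2002.
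\bibitem{HPV} J.~Hopcroft, W.~Paul, and L.~Valiant. On time versus space. \emph{J. ACM} 24, 1977.
\bibitem{Knu} D.~E. Knuth. Semi-optimal bases for linear dependencies. \emph{Linear Multilinear Algebra} 17, 1985.
\bibitem{KMY} M.~Kojima, S.~Mizuno, and A.~Yoshise. A polynomial-time algorithm for a class of linear complementarity problems. \emph{Math. Program.} 44, 1989.
\bibitem{KTK} M.~K. Kozlov, S.~P. Tarasov, and L.~G. Khachiyan. The polynomial solvability of convex quadratic programming. \emph{USSR Comput. Math. Math. Phys.} 20, 1980.
\bibitem{LSZZZ} S.~C. Liu, Z.~Song, H.~Zhang, L.~Zhang, and T.~Zhou. Space-efficient interior point method, with applications to linear programming and maximum weight bipartite matching. \emph{ICALP}, 2023.
\bibitem{LNY} Y.~Liu, H.-A. Nguyen, and J.~Yang. Numerical linear algebra in linear space. Preprint, 2025.
\bibitem{MSSV} A.~Marsden, V.~Sharan, A.~Sidford, and G.~Valiant. Efficient convex optimization requires superlinear memory. \emph{COLT}, 2022.
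\bibitem{Per} F.~Permenter. Log-domain interior-point methods for convex quadratic programming. \emph{Optim. Lett.} 17, 2023.
\bibitem{PF} N.~Pippenger and M.~J. Fischer. Relations among complexity measures. \emph{J. ACM} 26, 1979.
\bibitem{WSG} T.~Weber, S.~Sager, and A.~Gleixner. Solving quadratic programs to high precision using scaled iterative refinement. \emph{Math. Program. Comput.} 11:421--455, 2019.
\bibitem{Wil} R.~R. Williams. Simulating time with square-root space. \emph{STOC}, 2025.
\end{thebibliography}

\end{document}
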